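# Near-Tight Bounds for Purely Private Minimum Spanning Tree in Euclidean Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Epasto, Das and Fan (2026) approximate the minimum spanning tree of $n$ points in $\mathbb R^d$ while hiding any move of one point by distance $\rho$. Their $(\varepsilon,\delta)$-private algorithm has ratio $1+\eta$ and additive error $\tilde O(\rho\log(1/\delta)/(\varepsilon\eta^2))$ per edge. We determine how far this can be pushed under pure privacy, $\delta=0$. For $\varepsilon\le1$, $\eta$ between $n^{-0.49}$ and a small constant, and $d\ge\eta^{-2}\ln n$, the optimal additive error per edge is $\rho/(\varepsilon\eta)$ up to logarithmic factors in $n$. No method based on data-independent projections attains this accuracy on distances: if the law of each distance estimate depends only on its two endpoints, pure privacy forces additive error $\Omega(\rho\sqrt{\min\{n,d\}}/\varepsilon)$, even for a small constant $\eta$. Our near-optimal mechanism avoids this barrier by repeatedly repairing a public sketch, and is not computationally efficient. A second purely private mechanism runs in polynomial time with error $O(\rho\log^3n/(\varepsilon\eta^5))$ per edge. Both also yield low-dimensional synthetic data and a private first round of affinity clustering.

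## 1 INTRODUCTION

Similarity graphs over high-dimensional embeddings are a common input to clustering, and the embeddings often describe individuals. Distance-based privacy (Epasto et al., 2023) adapts differential privacy (Dwork et al., 2006) to such data.

**Definition 1.** *Datasets $X,X'\in\mathbb R^{d\times n}$ are neighbors if they differ in one point, which moves by Euclidean distance at most $\rho$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-$\rho$-dist DP if for all neighbors and all events $S$,*
$$\Pr[\mathcal A(X)\in S]\le e^\varepsilon\Pr[\mathcal A(X')\in S]+\delta.$$
*The guarantee is called pure if $\delta=0$.*

Zou et al. (2026) showed that a factor $1+\eta$ removes the dimension from the error of a private minimum spanning tree (MST). They apply a secret Johnson–Lindenstrauss (JL) projection and add noise to each projected point. For $0<\delta<n^{-4}$, the additive error per edge is $\tilde O(\rho\log(1/\delta)/(\varepsilon\eta^2))$. Their lower bound, for small $\eta$, is $\Omega(\rho e^{-\varepsilon})$ per edge.

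This leaves two questions. The lower bound does not grow as $\eta$ shrinks, so what does a better ratio cost? Also, $\delta$ is the probability that the projection stretches the move of a point, and a projection to few dimensions always stretches some direction heavily. Is a dimension-free error possible at all when $\delta=0$? We answer both questions for pure privacy.

### 1.1 Related Works

Sealfon (2016) introduced private MST for general weighted graphs. Tight bounds under $\ell_1$- and $\ell_\infty$-adjacency of the weights appear in Hladík and Tětek (2025), Pagh et al. (2025) and Imola et al. (2026). Like the last of these, our hard instance makes many leaves choose among hubs. We must also realize the weights as distances and protect all edges of a hub at once.

Projection followed by noise goes back to Kenthapadi et al. (2012). Stausholm (2021) gave a pure version for $\ell_1$-bounded changes, but a Euclidean move of length $\rho$ can have $\ell_1$ length $\rho\sqrt d$. Nikolov (2023) and Chen et al. (2026) use linear sketches under pure privacy for query release and structured estimation. Cohen-Addad et al. (2024) release Gram matrices with $\delta>0$, measuring adjacency and error in Frobenius norm. We need every entry to be accurate.

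We borrow several tools:

- the exponential mechanism (McSherry and Talwar, 2007), with inverse-sensitivity scores (Asi and Duchi, 2020) or over matchings (Huang and Kannan, 2012);
- private multiplicative weights (Hardt and Rothblum, 2010);
- the convex-hull and duality arguments behind terminal embeddings (Mahabadi et al., 2018; Narayanan and Nelson, 2019);
- packing (Hardt and Talwar, 2010) and correlation arguments (Bun et al., 2014) for lower bounds.

### 1.2 Problem Setting

Throughout, $n\ge2$ and $0<\varepsilon\le1$. The points $x_1,\dots,x_n$ are the columns of $X$, and $w_{ij}=\|x_i-x_j\|$ is their Euclidean distance. A connected graph on $[n]$ is public and has weights $w_{ij}$. We write $\mathrm{OPT}$ for the cost of its MST. Running times count operations on real numbers.

**Definition 2.** *An estimate $\hat w_{ij}$ is $(\eta,A)$-accurate if $|\hat w_{ij}-w_{ij}|\le\eta w_{ij}+A$.*

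**Definition 3.** *A mechanism that outputs estimates $\hat w_{ij}$ is oblivious if, for each pair $i\neq j$, the marginal law of $\hat w_{ij}$ depends on the data only through $(x_i,x_j)$.*

The algorithm of Zou et al. is oblivious. So is any scheme that encodes each point separately and computes $\hat w_{ij}$ from the two encodings, even with nonlinear encoders and shared secret randomness.

### 1.3 Our Results

We first show that a better ratio has a price.

**Theorem 4** (Informal version of Theorem 14). *Let $n^{-0.49}\le\eta\le\eta_0$ for a small constant $\eta_0$, let $d\ge\eta^{-2}\ln n$, and let $\delta\le\varepsilon n^{-1/\eta^2}$. A private $(1+\eta)$-approximate MST needs additive error $\Omega(n\rho\log n/(\varepsilon\eta))$, even on the complete graph.*

Next, some dependence on $\delta$ is unavoidable for oblivious mechanisms. This result concerns distance estimates, from which Zou et al. derive their guarantees.

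**Theorem 5** (Informal version of Theorem 15). *For a small constant $\eta_0$, an oblivious private mechanism with $(\eta_0,A)$-accurate estimates has*
$$A=\Omega\Big(\frac\rho\varepsilon\sqrt{\min\{n,d,\log(\varepsilon/\delta)\}}\Big),$$
*provided the minimum exceeds an absolute constant.*

General mechanisms escape this barrier and match Theorem 4 up to a factor $\log^5n$.

**Theorem 6** (Informal version of Theorem 13). *For every $d$ and $1/n\le\eta\le1$, a purely private but inefficient algorithm finds a $(1+\eta)$-approximate MST with additive error $O(n\rho\log^6n/(\varepsilon\eta))$, with high probability. A polynomial-time algorithm achieves $O(n\rho\log^3n/(\varepsilon\eta^5))$.*

Up to logarithms, the first bound improves that of Zou et al. from $\eta^{-2}$ to $\eta^{-1}$ while setting $\delta=0$. Both algorithms estimate all pairwise distances. For $d\ge n$, $\delta=0$ and a small constant $\eta$, they have additive error $O(\log^6 n)\rho/\varepsilon$, whereas oblivious mechanisms need $\Omega(\sqrt n)\rho/\varepsilon$. We leave open the logarithmic gap and whether $\eta^{-1}$ is attainable in polynomial time.

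## 2 PURELY PRIVATE MST IN EUCLIDEAN GRAPHS

Section 2.1 reduces the problem to inner products of unit vectors. Section 2.2 solves that problem efficiently, and Section 2.3 solves it near-optimally. Standard tools are stated in Appendix A, and the proofs are in Appendix B.

### 2.1 From distances to inner products

Write $\operatorname{dist}(X,X')=\sum_i\|x_i-x_i'\|$. A mechanism is *$\Lambda$-Lipschitz* if replacing $X$ by any $X'$ changes the probability of each event by a factor at most $e^{\Lambda\operatorname{dist}(X,X')}$.

**Definition 7.** *A $(\theta,\beta)$-Gram mechanism acts on $n$ unit vectors in $\ell_2$, and uses only their Gram matrix $G$. With probability at least $1-\beta$, its output $P$ satisfies $|P_{ij}-G_{ij}|\le\theta$ for all $i\ne j$.*

For each $s>0$ there is a map $\phi_s$ from $\mathbb R^d$ to the unit sphere of $\ell_2$ with $\langle\phi_s(x),\phi_s(y)\rangle=e^{-\|x-y\|^2/s^2}$ (Schoenberg, 1938). It is $(\sqrt2/s)$-Lipschitz.

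> **Algorithm 1: Distances from a Gram Mechanism**
>
> **Input:** $X$ and parameters $\eta,A$. For $\ell=0,1,\dots$, until every pair has an estimate:
>
> 1. Set $s_\ell=2^\ell A$, $\theta_\ell=\max\{\eta,2^{-\ell}\}/10$ and $\beta_\ell=n^{-3}2^{-\ell-1}$.
> 2. Run a $(\theta_\ell,\beta_\ell)$-Gram mechanism on the vectors $\phi_{s_\ell}(x_i)$ to get $P$.
> 3. Consider each pair $i<j$ with no estimate yet and $P_{ij}\ge1/2$. If $\ell=0$, set $\hat w_{ij}=0$. Otherwise set $\hat w_{ij}=s_\ell\hat u$, where $\hat u\in[1/3,1]$ minimizes $|e^{-\hat u^2}-P_{ij}|$.

**Lemma 8.** *Let $p\in\{2,6\}$. Suppose that $L\ln(n/\beta)\theta^{-p}$-Lipschitz $(\theta,\beta)$-Gram mechanisms exist for all $\theta\in[\frac1{40n},\frac1{10}]$ and $\beta\in(0,\frac12)$. Then for $\eta\in[\frac1{4n},1]$ and a suitable*
$$A=O\big(\rho L\eta^{1-p}\log n/\varepsilon\big),$$
*Algorithm 1 is $(\varepsilon,0)$-$\rho$-dist DP. With probability at least $1-n^{-3}$, all its estimates are $(\eta,A)$-accurate.*

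In the next two subsections, the inputs to the Gram mechanisms are unit vectors, and $\theta,\beta$ lie in these ranges.

### 2.2 Warm up: An efficient mechanism via private matchings

A matching uses each point at most once as a row and once as a column. We can therefore locate many errors of a public matrix at a small privacy cost.

A *signed matching* between $I,J\subseteq[n]$ is a set $M$ of triples $(i,j,\sigma)\in I\times J\times\{\pm1\}$ with distinct rows $i$ and distinct columns $j$. We allow $i=j$. For a public matrix $P$, let $\mathrm{Match}(I,J,P,\theta)$ sample $M$ with probability proportional to
$$\frac1{|M|!}\exp\Big(\lambda\sum_{(i,j,\sigma)\in M}\big(\sigma(G_{ij}-P_{ij})-3\theta\big)\Big),\qquad\lambda=\frac{\ln(2n^3/\beta')}\theta.$$

**Lemma 9.** *Match is $4\lambda$-Lipschitz. With probability at least $1-\beta'$:*

1. *every $(i,j,\sigma)\in M$ has $\sigma(G_{ij}-P_{ij})\ge2\theta$;*
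2. *every unmatched row $i$ and unmatched column $j$ have $|G_{ij}-P_{ij}|\le4\theta$.*

A large matching lets a learning algorithm make progress. A small one confines all errors to a few rows and columns, on which we recurse.

> **Algorithm 2: Gram Release by Matchings**
>
> Set $S=[n]$ and $\gamma=\theta^2/4$. While $S\ne\varnothing$:
>
> 1. Set $H=0\in\mathbb R^{S\times S}$ and repeat the following. Let $P=|S|e^{\gamma H/8}/\operatorname{tr}e^{\gamma H/8}$ and $M=\mathrm{Match}(S,S,P,\gamma)$. If $|M|\le|S|/8$, go to step 2. Otherwise add $\bar M=\frac12\sum_{(i,j,\sigma)\in M}\sigma(e_ie_j^\top+e_je_i^\top)$ to $H$.
> 2. Let $J$ consist of the indices of $S$ that do not appear in $M$. Factor $P_{jj'}=\langle z_j,z_{j'}\rangle$ on $J$. Set $I=S$, and $u_i=0$ for $i\in S$.
> 3. While $I\ne\varnothing$, let $M=\mathrm{Match}(I,J,(\langle u_i,z_j\rangle)_{ij},\theta)$. If $|M|>|I|/8$, add $\sigma\theta z_j/2$ to $u_i$ for each $(i,j,\sigma)\in M$. Otherwise replace $I$ by the matched rows and delete the matched columns from $J$.
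> 4. For $i\in S$ and $j\in J$, output $\langle u_i,z_j\rangle$ for the pair $\{i,j\}$ (either value if there are two). Set $S\leftarrow S\setminus J$.
>
> Abort rather than exceed $1+64\gamma^{-2}\ln n$ calls in one execution of step 1, or $1+16\theta^{-2}$ calls with the same $I$.

**Theorem 10.** *For a suitable $\beta'$, Algorithm 2 is an $O(\log^2n\cdot\ln(n/\beta)\,\theta^{-6})$-Lipschitz $(\theta,\beta)$-Gram mechanism.*

### 2.3 Improved utility via iterated repair

We now maintain a public sketch that is correct for some unknown dataset $\hat X$ close to $X$. Each round appends a patch that roughly halves the distance from $X$ to such a dataset. For a large constant $C$, set
$$T=\Big\lceil\log_2\frac{4n}\theta\Big\rceil,\quad\gamma=\frac\theta{40T^2},\quad k=\Big\lceil\frac{C\ln n}{\gamma^2}\Big\rceil,\quad\lambda=8k+\frac{8(2+\ln(T/\beta))}\theta.$$

The $t$-th *patch* is a pair $(Y_t,V_t)\in\mathbb R^{k\times n}\times\mathbb R^{(t-1)k\times n}$. Under its base measure $\mu_t$, all entries are independent, with law $N(0,1/k)$ in $Y_t$ and $N(0,T/k)$ in $V_t$. Stack $Y_1,\dots,Y_t$ vertically to form $Z_t$, and put
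$$P_0=0,\qquad P_t=P_{t-1}+Y_t^\top Y_t+V_t^\top Z_{t-1}+Z_{t-1}^\top V_t.$$

A dataset $\hat X$ in the unit ball of $\ell_2$ *fits* the first $t$ patches if:

- **(a)** all columns of $Y_1,\dots,Y_t$ have norm at most $3$;
- **(b)** $\|\hat Xa\|\le\sum_{s\le t}\|Y_sa\|+t\gamma\|a\|_1$ for all $a\in\mathbb R^n$;
- **(c)** $|(P_t)_{ij}-\langle\hat x_i,\hat x_j\rangle|\le20tT\gamma$ for all $i\ne j$.

Condition (c) gives accuracy. Condition (b) keeps later repairs cheap, because it lets the sketch express the inner products of $\hat X$ with any vector. Define
$$b_t(X)=\min\big\{3n,\ \inf\{\operatorname{dist}(X,\hat X):\hat X\text{ fits the first }t\text{ patches}\}\big\}.$$

> **Algorithm 3: Gram Release by Iterated Repair**
>
> 1. For $t=1,\dots,T$, sample the $t$-th patch with density proportional to $e^{-\lambda b_t(X)}$ with respect to $\mu_t$.
> 2. Return $P_T$.

**Lemma 11.** *Fix any first $t-1$ patches, where $t\le T$, such that $b=b_{t-1}(X)<3n$. Then*
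$$\mu_t\{X\text{ fits the first }t\text{ patches}\}\ge e^{-4kb-2}.$$

The proof exhibits good patches by projecting $X-\hat X$ and adding noise. The projection appears only in the analysis, so its failure probability does not affect privacy.

**Theorem 12.** *Algorithm 3 is an $O(\log^5n\cdot\ln(n/\beta)\,\theta^{-2})$-Lipschitz $(\theta,\beta)$-Gram mechanism.*

Combining either mechanism with Algorithm 1 gives our upper bounds.

**Theorem 13.** *Let $1/n\le\eta\le1$. In every dimension there is an $(\varepsilon,0)$-$\rho$-dist DP algorithm that, with probability at least $1-n^{-2}$, outputs $(\eta/4,A)$-accurate estimates of all distances and a spanning tree $\widetilde T$ of the public graph with*
$$\mathrm{Cost}(\widetilde T)\le(1+\eta)\mathrm{OPT}+3nA,\qquad A=O\Big(\frac{\rho\log^6n}{\varepsilon\eta}\Big).$$
*The same holds with $A=O(\rho\log^3n/(\varepsilon\eta^5))$ for an algorithm whose running time, on the success event, is polynomial in $n$, $d$, $\log(1/\varepsilon)$ and $\log(2+\operatorname{diam}(X)/\rho)$.*

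## 3 LOWER BOUNDS FOR EUCLIDEAN GRAPHS

**Theorem 14.** *There are constants $c,\eta_0>0$ such that the following holds for all sufficiently large $n$. Let $n^{-0.49}\le\eta\le\eta_0$, $d\ge\eta^{-2}\ln n$ and $0\le\delta\le\varepsilon n^{-1/\eta^2}$. For every $(\varepsilon,\delta)$-$\rho$-dist DP algorithm that outputs a spanning tree $\widetilde T$ of the complete graph, there is a dataset on which, with probability at least $0.9$,*
$$\mathrm{Cost}(\widetilde T)\ge(1+\eta)\mathrm{OPT}+c\,\frac{n\rho\ln n}{\varepsilon\eta}.$$

**The hard graph.** Let $k$ be the largest even integer at most $\ln n/(4400\eta)^2$. Choose $\eta_0$ small enough that $k\ge10^7\ln n$. Set
$$\kappa=\sqrt{\frac{\ln n}k},\quad m=\lceil n^{0.01}\rceil,\quad t_0=10^{-3},\quad g=\Big\lfloor\frac{kt_0^2}{4\varepsilon}\Big\rfloor,\quad R=\frac{g\rho}2.$$
We place $m$ *hubs* at $Rv_j$, where the $v_j$ are independent and uniform in $\{\pm k^{-1/2}\}^k$. We place $n-m$ *leaves* at $10Ru_i$, for fixed, nearly orthogonal unit vectors $u_i$. A leaf saves about $R\kappa$ by attaching to its best hub. If many leaves obtain that saving, the sum of the leaves attached to some hub reveals its direction, which privacy forbids.

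**Theorem 15.** *There are constants $c,\eta_0,m_0>0$ with the following property. Let*
$$m=\min\{n-1,\ d-2,\ \lfloor\log_2(\varepsilon/\delta)\rfloor\}\ge m_0,$$
*where the last term is infinite if $\delta=0$. Suppose an oblivious mechanism is $(\varepsilon,\delta)$-$\rho$-dist DP, and on every input each estimate is $(\eta_0,A)$-accurate with probability at least $2/3$. Then $A\ge c\rho\sqrt m/\varepsilon$.*

Here the construction has one hub and $m$ leaves. For each leaf, there is a distance at which the estimate responds to small moves of the hub. Obliviousness lets us put all leaves at such distances simultaneously, in orthogonal directions. The output then responds to the hub in too many directions.

## 4 APPLICATIONS TO SYNTHETIC DATA AND HIERARCHICAL CLUSTERING

The first round of affinity clustering (Bateni et al., 2017) joins each vertex to its nearest neighbor. The cost of a clustering is the total weight of the minimum Steiner trees of its clusters. Let $\mathcal C^*$ be a cheapest clustering of the complete graph with no singleton cluster.

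**Corollary 16.** *Let $1/n\le\eta\le1$, and let $A$ be either bound of Theorem 13. An $(\varepsilon,0)$-$\rho$-dist DP algorithm outputs, with probability at least $1-n^{-2}$:*

1. *points $\tilde x_i$ in dimension $O(\eta^{-2}\log n)$ whose distances are $(O(\eta),O(A))$-accurate;*
2. *a first-round clustering $\mathcal C$ with $\mathrm{cost}(\mathcal C)\le2(1+\eta)\,\mathrm{cost}(\mathcal C^*)+3nA$.*

Part 1 is a JL lemma under pure privacy. By Theorem 15, for small constant $\eta$ and large $d\ge n$, it cannot be obtained by mapping the points separately.

## A Preliminaries

**Lemma 17** (Standard privacy facts).

1. *If $|f(X,o)-f(X',o)|\le\Lambda\operatorname{dist}(X,X')$ for all $X,X',o$, then sampling with density proportional to $e^{f(X,\cdot)}$ with respect to a public measure is $2\Lambda$-Lipschitz.*
2. *Lipschitz constants add under adaptive composition, and post-processing preserves privacy.*
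3. *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $X,X'$ are joined by $g$ neighboring steps, then $\Pr[\mathcal A(X)\in S]\le e^{g\varepsilon}(\Pr[\mathcal A(X')\in S]+\delta/\varepsilon)$.*

**Lemma 18** (Duality). *Suppose $\|Xa\|\le\sum_{s\le t}\|Y_sa\|+\tau\|a\|_1$ for all $a$. Then for every vector $r$ there are $u^1,\dots,u^t$, each of norm at most $\|r\|$, with*
$$\Big\|X^\top r-\sum_sY_s^\top u^s\Big\|_\infty\le\tau\|r\|.$$

*Proof.* Assume $\|r\|=1$. Let $B_2$ and $B_\infty$ denote unit balls. The right side of the hypothesis is the support function of the compact convex set $\sum_sY_s^\top B_2+\tau B_\infty$. It dominates $a\mapsto\langle X^\top r,a\rangle$, so $X^\top r$ lies in this set. □

**Lemma 19.** *Let $W$ have $n$ columns of norm at most $3$. Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries. With probability at least $0.9$, for all $a$,*
$$\big|\|\Gamma Wa\|-\|Wa\|\big|\le O\big(\sqrt{\ln n/k}\big)\|a\|_1.$$

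*Proof.* The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{x\in K}\big|\|\Gamma x\|-\|x\|\big|\le O(k^{-1/2})\,\mathbb E\sup_{x\in K}|\langle\xi,x\rangle|,$$
where $\xi$ is a standard Gaussian vector. For $K=\{Wa:\|a\|_1\le1\}$, the last expectation is $O(\sqrt{\ln n})$. Apply Markov's inequality. □

**Lemma 20** (Matrix multiplicative weights; Arora and Kale, 2007). *Let $M_1,\dots,M_N$ be symmetric $s\times s$ matrices of operator norm at most $1$, and let $0<\alpha\le1$. Let $Q_t$ be $\exp(\alpha\sum_{t'<t}M_{t'})$ normalized to trace one. For every positive semidefinite $Q$ of trace one,*
$$\sum_t\langle M_t,Q-Q_t\rangle\le\alpha N+\frac{\ln s}\alpha.$$

**Lemma 21** (Jerrum et al., 2004). *Consider a bipartite graph with positive rational edge weights that has a perfect matching. One can sample a perfect matching with probability proportional to the product of its weights, up to total variation $\xi$, in time polynomial in the input length and $\log(1/\xi)$.*

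**Lemma 22** (Probability facts).

1. *For probability measures $\nu,\mu$ and an event $F$, we have $\nu(F)\ln(1/\mu(F))\le\mathrm{KL}(\nu\|\mu)+\ln2$. This is data processing applied to the indicator of $F$.*
2. *For even $k$ and integers $0\le t\le k/8$, we have $\Pr[\mathrm{Bin}(k,\frac12)\ge k/2+t]\ge\frac1{15}e^{-16t^2/k}$ (Matoušek and Vondrák, 2008, Proposition 7.3.2).*
3. *If a subset of the unit sphere in $\mathbb R^m$ has measure at least $1/2$, the points at distance more than $t$ from it have measure at most $2e^{-mt^2/2}$ (Matoušek, 2002, Theorem 14.1.1).*

## B Missing Proofs

### B.1 Proof of Lemma 8

*Privacy.* Put $\ell^*=\log_2(1/\eta)=O(\log n)$. On neighboring datasets, the inputs at scale $\ell$ are at distance at most $\sqrt2\rho/s_\ell$. Since $p\ge2$,
$$2^{-\ell}\min\{1/\eta,2^\ell\}^p\le\eta^{1-p}2^{-|\ell-\ell^*|}.$$
The privacy loss summed over all scales is therefore at most
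$$O\Big(\frac{\rho L\eta^{1-p}}A\Big)\sum_{\ell\ge0}(\ln n+\ell)2^{-|\ell-\ell^*|}=O\Big(\frac{\rho L\eta^{1-p}\log n}A\Big).$$
This is at most $\varepsilon$ for the stated $A$.

*Accuracy.* We have $\sum_\ell\beta_\ell=n^{-3}$. An accurate call with $s_\ell\ge2\operatorname{diam}(X)$ resolves every pair, so the algorithm halts almost surely.

Assume all calls are accurate. Suppose $\{i,j\}$ is resolved at scale $\ell$, and put $u=w_{ij}/s_\ell$. Then $e^{-u^2}\ge0.4$, so $u\le1$. If $\ell=0$, the error is at most $A$.

If $\ell\ge1$, the previous scale gives $e^{-4u^2}<0.6$, so $u\ge1/3$. On $[1/3,1]$, the derivative of $e^{-u^2}$ has magnitude at least $1/2$. Also $e^{-\hat u^2}$ is the projection of $P_{ij}$ onto an interval containing $e^{-u^2}$. Hence $|\hat u-u|\le2\theta_\ell$, and
$$|\hat w_{ij}-w_{ij}|\le\max\{\eta s_\ell,A\}/5\le\eta w_{ij}+A.\qquad\square$$

### B.2 Proof of Lemma 9

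For unit vectors, $|G_{ij}-G'_{ij}|\le\|x_i-x_i'\|+\|x_j-x_j'\|$. The exponent for a fixed matching thus changes by at most $2\lambda\operatorname{dist}(X,X')$, and Lemma 17 gives the Lipschitz bound.

Fix a triple with $\sigma(G_{ij}-P_{ij})<2\theta$. Deleting it is an injective map on the matchings that contain it, and multiplies the weight by at least $e^{\lambda\theta}$. So the triple appears with probability at most $e^{-\lambda\theta}$.

Now fix a triple with $\sigma(G_{ij}-P_{ij})>4\theta$. Adding it is an injective map on the matchings that miss row $i$ and column $j$, and multiplies the weight by at least $e^{\lambda\theta}/n$. So both are unmatched with probability at most $ne^{-\lambda\theta}$. A union bound over at most $2n^2$ triples finishes the proof. □

### B.3 Proof of Theorem 10

*Privacy.* Write $s=|S|$. Step 2 discards at most $s/4$ indices. Each replacement of $I$ shrinks it by a factor at least $8$, so step 3 deletes at most $s/8+s/64+\dots=s/7$ columns. Thus the final $J$ has size at least $s/2$, and there are $O(\log n)$ outer iterations, whatever the samples are.

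Each iteration makes $O(\theta^{-4}\log n)$ calls with parameter $\gamma$ and $O(\theta^{-2}\log n)$ calls with parameter $\theta$. Let $\beta'$ be $\beta$ divided by the resulting bound on the number of calls. Then $\ln(2n^3/\beta')=O(\ln(n/\beta))$. Summing the constants from Lemma 9 gives the claimed bound.

*Accuracy.* Assume the conclusions of Lemma 9 hold for all calls, which has probability at least $1-\beta$.

In step 1, $\bar M$ is the symmetrization of a signed partial permutation matrix, so its operator norm is at most $1$. Let $G_S$ be the restriction of $G$ to $S$. Every update satisfies
$$\langle\bar M,(G_S-P)/s\rangle\ge2\gamma|M|/s>\gamma/4.$$
Lemma 20 with $\alpha=\gamma/8$ and $Q=G_S/s$ bounds the number of updates by $64\gamma^{-2}\ln n$. Hence step 1 does not abort.

In step 2, $|G_{jj'}-P_{jj'}|\le4\gamma=\theta^2$ on $J\times J$, including the diagonal. So $\|z_j\|^2\le2$. For $a$ supported on $J$,
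$$\|Xa\|^2\le\Big\|\sum_ja_jz_j\Big\|^2+\theta^2\|a\|_1^2.$$
Take square roots and apply Lemma 18. For each $i\in S$ we get $u_i^*$ with $\|u_i^*\|\le1$ and $|\langle u_i^*,z_j\rangle-G_{ij}|\le\theta$ for all $j\in J$.

Each update in step 3 therefore has $\sigma\langle u_i^*-u_i,z_j\rangle\ge\theta$. It decreases $\|u_i^*-u_i\|^2$ by at least $\theta^2-\theta^2\|z_j\|^2/4\ge\theta^2/2$. So each row is updated at most $2\theta^{-2}$ times. A fixed $I$ then has fewer than $16\theta^{-2}$ updating calls, and step 3 does not abort.

Finally, consider the call after which row $i$ leaves $I$. In that call, $i$ and all columns of the final $J$ are unmatched, and $u_i$ never changes afterwards. All outputs thus have error at most $4\theta$. To obtain error $\theta$, run the algorithm with its parameter set to $\theta/4$, which changes only the constant in the Lipschitz bound. □

### B.4 Proofs of Lemma 11 and Theorem 12

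Fitting is a closed condition on the patches and the Gram matrix of $\hat X$. After an isometry that fixes $X$, we may assume that $\hat X$ lies in a fixed $2n$-dimensional space containing $X$. By compactness, the infimum defining $b_t$ is attained when it is finite, and $b_t$ is lower semicontinuous, hence measurable, in the patches. It depends on $X$ only through its Gram matrix.

*Proof of Lemma 11.* Let $\hat X$ attain $b$, and let $R=X-\hat X$ have columns $r_i$. Since $\|r_i\|\le2$, we have $\|R\|_F^2\le2b$. The columns $z_j$ of $Z_{t-1}$ satisfy $\|z_j\|^2\le9T$ by (a). By (b) and Lemma 18, there is a matrix $U$ with columns $u_i\in\mathbb R^{(t-1)k}$ such that
$$\|u_i\|^2\le T\|r_i\|^2,\qquad|\langle u_i,z_j\rangle-\langle r_i,\hat x_j\rangle|\le2T\gamma\quad\text{for all }i,j.\tag{1}$$

Draw $(\Xi,\Xi')$ from $\mu_t$. Independently, draw a $k\times2n$ matrix $\Pi$ with independent $N(0,1/k)$ entries. Let $\nu$ be the law of the patch
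$$Y=\Pi R+\Xi,\qquad V=U+\Xi'.$$
Given $\Pi$, this is a shift of $\mu_t$. By convexity of relative entropy,
$$\mathrm{KL}(\nu\|\mu_t)\le\frac k2\,\mathbb E\|\Pi R\|_F^2+\frac k{2T}\|U\|_F^2\le k\|R\|_F^2\le2kb.\tag{2}$$

We show that $X$ fits with $\nu$-probability at least $0.8$. Write $Y=[\Pi\ \ \Xi]W$, where $W$ has columns $(r_i,e_i)$ of norm at most $\sqrt5$. By Lemma 19 and the choice of $k$, with probability at least $0.9$,
$$\big|\|Ya\|-\|Wa\|\big|\le\gamma\|a\|_1\quad\text{for all }a.\tag{3}$$
For a column $\xi_i'$ of $\Xi'$, the variable $\langle\xi_i',z_j\rangle$ is a centered Gaussian of variance at most $9T^2/k$. Hence, with probability at least $0.9$,
$$|\langle\xi_i',z_j\rangle|\le T\gamma\quad\text{for all }i,j.\tag{4}$$

Assume (3) and (4). Then $\|y_i\|\le\sqrt5+\gamma\le3$, which gives (a). Also $\|Ra\|\le\|Wa\|\le\|Ya\|+\gamma\|a\|_1$. Adding this to (b) for $\hat X$ gives (b) for $X$.

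For (c), fix $i\ne j$. Apply (3) to $a=e_i\pm e_j$. Both norms are at most $6$, so their squares differ by at most $24\gamma$. Polarization gives $|\langle y_i,y_j\rangle-\langle r_i,r_j\rangle|\le12\gamma$. Now compare term by term:
$$\begin{aligned}\langle x_i,x_j\rangle-\langle\hat x_i,\hat x_j\rangle&=\langle r_i,r_j\rangle+\langle r_i,\hat x_j\rangle+\langle\hat x_i,r_j\rangle,\\(P_t-P_{t-1})_{ij}&=\langle y_i,y_j\rangle+\langle v_i,z_j\rangle+\langle z_i,v_j\rangle.\end{aligned}$$
By (1) and (4), the two lines differ by at most $12\gamma+6T\gamma\le20T\gamma$. This gives (c). The lemma follows from (2) and Lemma 22(1). □

*Proof of Theorem 12.* For fixed patches, $b_t$ is a truncated distance to a set that does not depend on $X$. It is therefore $1$-Lipschitz. By Lemma 17, the algorithm is $2\lambda T$-Lipschitz. Since $T=O(\log n)$ and $k=O(\theta^{-2}\log^5n)$, this is the stated bound.

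The zero dataset fits the empty sequence, so $b_0\le n$. If $b_{t-1}<3n$, Lemma 11 bounds the normalizing constant of round $t$ from below. This gives
$$\Pr[b_t>y\mid\text{earlier patches}]\le\exp(-\lambda y+4kb_{t-1}+2).$$
By the choice of $\lambda$, we have $b_t\le b_{t-1}/2+\theta/8$ except with probability $\beta/T$. By induction, with probability at least $1-\beta$, every $b_t$ is at most $2^{-t}n+\theta/4<3n$. In particular $b_T\le\theta/2$. Comparing with a dataset that attains $b_T$ gives, for $i\ne j$,
$$|(P_T)_{ij}-G_{ij}|\le20T^2\gamma+b_T\le\theta.\qquad\square$$

### B.5 Proof of Theorem 13

Apply Lemma 8 with $\eta/4$, using Theorem 12 ($p=2$, $L=O(\log^5n)$) or Theorem 10 ($p=6$, $L=O(\log^2n)$). Let $\widetilde T$ be an MST of the public graph under $\hat w$. Comparing it with a true MST gives
$$(1-\eta/4)\,\mathrm{Cost}(\widetilde T)-nA\le(1+\eta/4)\,\mathrm{OPT}+nA,$$
which implies the cost bound.

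It remains to implement Match efficiently. Give the edge $(i,j)$ the sum of the exponential weights of its two signs. Add $|J|$ dummy rows and $|I|$ dummy columns, with weight $1$ on every edge that meets a dummy. A matching $M$ between $I$ and $J$ extends to exactly $|I|!\,|J|!/|M|!$ perfect matchings. So we can sample Match by drawing a weighted perfect matching and then drawing the signs independently in proportion to their weights.

By the caps on the number of calls, the public matrices have entries of size $\mathrm{poly}(n)$. At scale $\ell$, every signed matching therefore has probability at least $e^{-\mathrm{poly}(n,\ell)}$. Rounding the weights and applying Lemma 21 with a correspondingly small total variation error reproduces every probability within a factor $e^{\pm\xi}$, in time $\mathrm{poly}(n,\ell,\log(1/\xi))$.

Use budget $\varepsilon/2$ in Lemma 8, and $\xi=\varepsilon2^{-t}/4$ in the $t$-th call overall. Transcript probabilities change by a factor at most $e^{\pm\varepsilon/4}$. The implementation is thus $(\varepsilon,0)$-private and fails with probability at most $e^{1/4}n^{-3}\le n^{-2}$. On success it uses $O(\log(2+\operatorname{diam}(X)/\rho))$ scales. □

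### B.6 Proof of Theorem 14

We use the parameters of Section 3. They satisfy $k\le d$, $\delta/\varepsilon\le e^{-k}$, $\kappa\ge4400\eta$ and $\sqrt{mn}\le\kappa n$. The last inequality follows from $k\le n^{0.98}\ln n$.

*The leaves.* We claim that there are $u_1,\dots,u_{n-m}\in\{\pm k^{-1/2}\}^k$ with
$$\langle u_i,u_{i'}\rangle\le\tfrac18\quad(i\ne i'),\qquad\Big\|\sum_{i\in S}u_i\Big\|\le4\sqrt{|S|}+5\kappa|S|\quad\text{for all }S.\tag{5}$$
Choose them independently and uniformly. By Hoeffding's inequality, the first condition fails with probability at most $n^2e^{-k/128}=o(1)$.

For the second, take a $1/2$-net of the unit sphere of size at most $5^k$. For a net point $\omega$ and $|S|=s\ge1$, Hoeffding's inequality gives
$$\Pr\Big[\Big\langle\omega,\sum_{i\in S}u_i\Big\rangle>\sqrt{2s\ln5+6s^2\kappa^2}\Big]\le5^{-k}n^{-3s}.$$
The union bound over $\omega$ and $S$ is $o(1)$. A norm is at most twice the largest inner product with the net, which proves (5). Fix such vectors.

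Leaf–leaf distances now exceed $13R$. The distance $D_{ij}$ from leaf $i$ to hub $j$ is at most $11R$, and
$$D_{ij}^2=101R^2-20R^2\langle u_i,v_j\rangle.\tag{6}$$

*The best hubs.* Apply Lemma 22(2) with $t=\lceil\sqrt{k\ln n}/100\rceil\le\sqrt{k\ln n}/80$. It gives
$$\Pr[\langle u_i,v_j\rangle\ge\kappa/50]\ge n^{-1/400}/15.$$
There are at least $n^{0.01}$ independent hubs. So with probability $1-o(1)$, the nearest hub $j(i)$ of every leaf has $\langle u_i,v_{j(i)}\rangle\ge\kappa/50$. For large $n$ this gives
$$\sum_i\langle u_i,v_{j(i)}\rangle\ge0.019\kappa n.\tag{7}$$
Joining the hubs by a path shows that $\mathrm{OPT}\le\sum_iD_{i,j(i)}+2Rm\le11Rn$.

*The private tree.* Root $\widetilde T$ at hub $1$. Let $h(i)$ be the parent of leaf $i$ if that parent is a hub, and let $h(i)=1$ otherwise. Leaf–leaf edges are longer than all leaf–hub edges, so $\mathrm{Cost}(\widetilde T)\ge\sum_iD_{i,h(i)}$.

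Put $y_j=\sum_{i:h(i)=j}u_i$, which is a function of the output alone. Replacing $v_j$ by an independent copy moves one point by at most $2R=g\rho$, and makes the output independent of $v_j$. Lemma 17(3), averaged over the hubs and the copy, and Hoeffding's inequality give
$$\Pr\big[\langle v_j,y_j\rangle>t_0\|y_j\|\big]\le e^{g\varepsilon}\big(e^{-kt_0^2/2}+e^{-k}\big)\le2e^{-kt_0^2/4}\le2n^{-2}.$$
With probability $1-o(1)$, none of these $m$ events occurs. Then (5) and Cauchy–Schwarz give
$$\sum_i\langle u_i,v_{h(i)}\rangle\le t_0\sum_j\|y_j\|\le t_0\big(4\sqrt{mn}+5\kappa n\big)\le0.009\kappa n.\tag{8}$$

*The gap.* By (6), and since $j(i)$ maximizes the inner product,
$$D_{i,h(i)}-D_{i,j(i)}\ge0.9R\,\langle u_i,v_{j(i)}-v_{h(i)}\rangle.$$
Sum over the leaves and use (7), (8) and $m=o(\kappa n)$:
$$\mathrm{Cost}(\widetilde T)-\mathrm{OPT}\ge0.009R\kappa n-2Rm\ge R\kappa n/200.$$
On the other hand, $\eta\,\mathrm{OPT}\le11\eta Rn\le R\kappa n/400$. The remaining gap is
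$$\frac{R\kappa n}{400}=\Omega\Big(\frac{n\rho\sqrt{k\ln n}}\varepsilon\Big)=\Omega\Big(\frac{n\rho\ln n}{\varepsilon\eta}\Big).$$
This holds with probability $1-o(1)$ over the hubs and the algorithm. Averaging over the hubs gives a fixed dataset. □

### B.7 Proof of Theorem 15

First apply a uniformly random orthogonal map to the whole input. This preserves privacy, accuracy and obliviousness. The law of $\hat w_{ij}$ now depends only on $\|x_i\|$, $\|x_j\|$ and $\langle x_i,x_j\rangle$.

Let $\zeta\le1/2$ be a constant chosen below. Set $\eta_0=\zeta/16$, $m_0=24/\zeta^2$, $R=\rho\sqrt m/\varepsilon$ and $\tau=\zeta R$. Suppose for contradiction that $A\le\tau/16$.

Draw $x$ uniformly from the sphere of radius $R$ in $\mathbb R^m$, and write $x_j$ for its coordinates. Independently draw $a_1,\dots,a_m$ uniformly from $[-2\tau,2\tau]$. In $\mathbb R^{m+2}$, place
$$\text{the hub at }(x,R,0),\qquad\text{leaf }j\text{ at }\Big(Re_j,\ a_j,\ \sqrt{R^2-a_j^2}\Big).$$
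Put any other points at the origin. Let $s_j=1$ if the estimated distance from the hub to leaf $j$ is at most $2R$, and $s_j=-1$ otherwise. We bound $\mathbb E\langle x,s\rangle$ in two ways.

*Accuracy forces correlation.* The hub and leaves have norm $\sqrt2R$. The hub has inner product $Rt$ with leaf $j$, where $t=x_j+a_j$. By obliviousness,
$$\mathbb E[s_j\mid x,a]=H_j(x_j+a_j)$$
for some measurable $H_j:[-2R,2R]\to[-1,1]$.

The true distance is $w=\sqrt{4R^2-2Rt}\le3R$. Hence $|w-2R|=2R|t|/(w+2R)\ge0.4|t|$. An accurate estimate errs by at most $3\eta_0R+A\le\tau/4$. So $H_j(t)\ge1/3$ for $t\ge\tau$, and $H_j(t)\le-1/3$ for $t\le-\tau$.

For $|y|\le R$, let $\Phi_j(y)=\frac1{4\tau}\int_{y-2\tau}^{y+2\tau}H_j$. This function is absolutely continuous, and almost everywhere
$$4\tau\Phi_j'(y)=H_j(y+2\tau)-H_j(y-2\tau).$$
The right side is at least $2/3$ for $|y|\le\tau$, and at least $-2$ everywhere. Thus
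$$4\tau y\big(\Phi_j(y)-\Phi_j(0)\big)\ge\frac23y^2-\frac{8y^4}{3\tau^2}.$$
We have $\mathbb Ex_j=0$, $\mathbb Ex_j^2=R^2/m$ and $\mathbb Ex_j^4\le3R^4/m^2$. Therefore
$$\mathbb E\langle x,s\rangle=\sum_j\mathbb E[x_j\Phi_j(x_j)]\ge\frac{R^2}{4\tau}\Big(\frac23-\frac8{m\zeta^2}\Big)\ge\frac R{12\zeta}.\tag{9}$$

*Privacy limits correlation.* Fix $a$. For $b\in\{\pm1\}^m$, put
$$q_b(x)=\Pr[s=b\mid x,a]+\frac\delta{e^\varepsilon-1}.$$
The added constant turns Definition 1 into $q_b(x)\le e^\varepsilon q_b(x')$ whenever $\|x-x'\|\le\rho$, for all $x,x'\in\mathbb R^m$. So either $q_b$ vanishes identically, or
$$|\ln q_b(x)-\ln q_b(x')|\le\varepsilon\lceil\|x-x'\|/\rho\rceil\le1+\sqrt m\,\|x-x'\|/R.$$

In the second case, let $M$ be a median of $q_b$ on the sphere. Lemma 22(3) gives $\Pr[q_b>Me^{1+t}]\le2e^{-t^2/2}$ for $t\geq0$. Hence $\mathbb Eq_b^2=O(M^2)$, while $\mathbb Eq_b\ge M/2$. In both cases $(\mathbb Eq_b^2)^{1/2}\le C_0\,\mathbb Eq_b$ for an absolute constant $C_0\ge1$.

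Since $\mathbb Ex=0$ and $\mathbb E\langle x,b\rangle^2=R^2$, Cauchy–Schwarz gives
$$\mathbb E[\langle x,s\rangle\mid a]=\sum_b\mathbb E[\langle x,b\rangle q_b(x)]\le C_0R\sum_b\mathbb Eq_b\le C_0R\Big(1+\frac{2^m\delta}\varepsilon\Big)\le2C_0R.$$
For $\zeta=1/(25C_0)$ this contradicts (9). Hence $A>\zeta\rho\sqrt m/(16\varepsilon)$. □

### B.8 Proof of Corollary 16

Both outputs post-process the estimates of Theorem 13. Assume that these are accurate.

For part 1, choose any $n$ points in $\mathbb R^n$ for whose distances the estimates are $(\eta/4,A)$-accurate. This confines each squared distance to an interval, so it is a semidefinite feasibility problem. An isometric copy of $X$ is feasible. Every solution has distances $(1\pm O(\eta))w_{ij}\pm O(A)$. Apply the non-private JL lemma to the solution.

For part 2, we follow the argument of Bateni et al. (2017) and Zou et al. (2026). Let $\nu_i=\min_{j\ne i}w_{ij}$, and join each $i$ to its nearest neighbor under $\hat w$. The chosen edge has true weight at most $(1+\eta)\nu_i+3A$. These edges connect each cluster, so $\mathrm{cost}(\mathcal C)\le(1+\eta)\sum_i\nu_i+3nA$.

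In $\mathcal C^*$, each vertex $i$ meets an edge of its cluster's Steiner tree, of weight at least $\nu_i$. Each edge of a tree is counted at most twice, so $\sum_i\nu_i\le2\,\mathrm{cost}(\mathcal C^*)$. □
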